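# Minimax Variance for Sums of Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_\varepsilon(G)$ be the reciprocal of the least Fisher information for location in the $\varepsilon$-contamination neighborhood of a distribution $G$ on the line. We prove that $V_\varepsilon(G_1*\cdots*G_n)\ge c_0\sum V_\varepsilon(G_i)$ for all $n$, all $G_i$ and all $0<\varepsilon<1$, with an absolute constant $c_0>0$. The best constant at level $\varepsilon$ is less than 1 and tends to 1 as $\varepsilon\to0$. We do not find it exactly. We do find the sharp constant, uniformly in $\varepsilon$, in the limit where each $V_\varepsilon(G_i)$ is a negligible part of the total. It is determined by the model of given variance that maximizes $V_\varepsilon$, which has compact support.

## 1. Introduction

In the minimax theory of Huber (1964, 1981), a location parameter $\theta$ is estimated from a sample with distribution $F(x-\theta)$. All that is known about $F$ is that it lies in the neighborhood
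$$P_\varepsilon(G)=\{(1-\varepsilon)G+\varepsilon H: H\text{ a probability distribution}\},\qquad 0<\varepsilon<1,$$
of a model $G$. Write $I(F)=\int (f')^2/f$ for the Fisher information, and put
$$V_\varepsilon(G)=1\big/\inf\{I(F):F\in P_\varepsilon(G)\},\tag{1}$$
with $1/\infty=0$. Under Huber's symmetry and regularity conditions, $V_\varepsilon(G)$ is the minimax asymptotic variance. We take (1) as its definition for every $G$.

Huber (1964) found the least informative $F$ when the model density $g$ is log-concave. Collins and Wiens (1985) and the report [S] removed log-concavity. In [S] the least informative density is $(1-\varepsilon)h_k$, where $h_k\ge g$ is an envelope built from squared hyperbolic cosines. These papers treat one model at a time. An error, however, is often a sum of independent errors, and one may ask whether their minimax variances accumulate:
$$V_\varepsilon(G_1*\cdots*G_n)\ \ge\ c\sum_{i=1}^nV_\varepsilon(G_i),\tag{2}$$
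with $c$ independent of $n$ and of the $G_i$.

The two limits of the envelope in [S] suggest this question. As $\varepsilon\to0$ the envelope decreases to $g$, and $V_\varepsilon(G)\to1/I(G)$. Then (2) becomes the inequality of Stam (1959), with $c=1$. As $\varepsilon\to1$ the envelope is governed by the highest peak: for bounded $g$ of compact support, $(1-\varepsilon)^2V_\varepsilon(G)\to1/(4\|g\|_\infty^2)$. Then (2) becomes the inequality, with sharp constant $1/2$, that Bobkov and Chistyakov (2014) deduced from Rogozin (1987) and Ball (1986). I know of no earlier study of (2) between these limits.

Two bounds are immediate. The left side of (2) is at least $\max V_\varepsilon(G_i)$, which gives $c=1/n$. Stam's inequality, applied to the least informative distributions, gives $c=1$ if the level on the left is raised to $1-(1-\varepsilon)^n$.

A change of level cannot be traded for a constant factor. For example, delete from the standard normal distribution $\Phi$ a finely interspersed set of probability $\varepsilon$, and renormalize. The resulting model has $V_\varepsilon\ge1$. But for fixed $\varepsilon'<\varepsilon$ it has $V_{\varepsilon'}\to0$ as the set becomes finer, because densities of bounded information are equicontinuous.

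To state the result we need a family of models. For $B>0$, let $u_B$ be the positive, even, square-integrable solution of
$$4u''=[k^2-B(1-x^2)_+]\,u,\qquad \int_{-1}^1u^2=1,\tag{3}$$
where $k=k(B)>0$ is determined as an eigenvalue. It is a parabolic cylinder function on $[-1,1]$ and an exponential outside. Let $G_B$ have density $u_B^2$ on $[-1,1]$ and zero elsewhere. We show below that for each $\varepsilon$ exactly one $B$ satisfies $\int u_B^2=1/(1-\varepsilon)$. For that $B$, define
$$v(\varepsilon)=\frac{4(1-\varepsilon)B}{[(1-\varepsilon)B-k^2]^2},\qquad \gamma(\varepsilon)=\frac{V_\varepsilon(\Phi)}{v(\varepsilon)}.$$
Let $c(\varepsilon)$ be the largest $c$ for which (2) holds for all $n$ and all distributions $G_1,\dots,G_n$ on $\mathbb R$.

**THEOREM:**

(i) *There is an absolute constant $c_0>0$ such that $c(\varepsilon)\ge c_0$ for all $0<\varepsilon<1$.*

(ii) *We have $c(\varepsilon)\le\min\{\gamma(\varepsilon),1/(2\varepsilon)\}$. If $\varepsilon<1/2$ and $\beta=\arcsin\sqrt\varepsilon$, then*
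$$c(\varepsilon)\ge\Big[\frac{\vartheta\cot(\vartheta+2\beta)}{1+\vartheta}\Big]^2\qquad\text{for }0<\vartheta<\frac\pi2-2\beta .$$
*In particular, $c(\varepsilon)=1-O(\varepsilon^{1/4})$ as $\varepsilon\to0$.*

(iii) *For each $\eta>0$ there is a $\delta>0$, depending only on $\eta$, such that (2) holds with $c=\gamma(\varepsilon)-\eta$ whenever $\max V_\varepsilon(G_i)\le\delta\sum V_\varepsilon(G_i)$. For no $\varepsilon$ can $\gamma(\varepsilon)$ be replaced by a larger number.*

(iv) *If $0<\operatorname{Var}G<\infty$, then $V_\varepsilon(G)\le v(\varepsilon)\operatorname{Var}G$, with equality exactly for affine images of $G_B$. The function $\gamma$ is continuous, with $0<\gamma<1$, $\gamma(0+)=1$ and $\gamma(1-)=\pi/6$.*

Thus the normal distribution, which is the hardest model of given variance when $\varepsilon=0$, is not the hardest for any $\varepsilon>0$. Parabolic cylinder functions are known to arise in least informative densities when the variance of $F$ itself is bounded [Shevlyakov and Vilchevski (2002)]. Here only the variance of the model is bounded.

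The proof of (i) uses compactness and gives no numerical value for $c_0$. By (ii), $c_0\le1/2$. Whether $1/2$ is admissible is left open.

The proof also gives a central limit theorem. Its counterpart for $\varepsilon=0$ is due to Johnson and Barron (2004); see also Bobkov, Chistyakov and Götze (2014).

**COROLLARY:** *Fix $0<\varepsilon<1$, and suppose that $V_\varepsilon(G^{*m})>0$ for some $m$. Then $V_\varepsilon(G^{*n})/n\to V_\varepsilon(\Phi)\operatorname{Var}G$, whether the variance is finite or infinite.*

## 2. Proof

**Envelopes:** For a finite measure $h$, define
$$I(h)=\sup_{\psi\in C_c^1}\int(2\psi'-\psi^2)\,dh .\tag{4}$$
By Huber (1981, Theorem 4.2), this is finite exactly when $h$ has an absolutely continuous density, also written $h$, with $\int(h')^2/h<\infty$. In that case $I(h)=\int (h')^2/h=4\int[(\sqrt h)']^2$.

By (4), $I$ is positively homogeneous, countably subadditive and vaguely lower semicontinuous. It does not increase under convolution with a probability measure. The Cauchy–Schwarz inequality gives
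$$\sup h\le\tfrac12\int|h'|\le\tfrac12\Big(I(h)\int h\Big)^{1/2}.\tag{5}$$
The function $be^{-k|x|}$ has mass $2b/k$ and information $2bk$.

Put $M=1/(1-\varepsilon)$. Call $h$ an *envelope* of $G$ if $h\ge G$ and $\int h\le M$. We work with $W(G)=W_\varepsilon(G)=(1-\varepsilon)^2V_\varepsilon(G)$, which satisfies
$$1/W(G)=M\min\{I(h):h\text{ is an envelope of }G\}.$$
Indeed, missing mass can be supplied by a very wide normal density at arbitrarily small cost, and the minimum is attained by vague compactness.

The following facts now follow from the properties of $I$:

- $W$ transforms like a variance under affine maps.
- $W(G*G')\ge W(G)$.
- $1/W$ is convex under countable mixtures.
- $W$ is upper semicontinuous under weak convergence.

If $W(G)>0$, then $G$ has a density $g$. From (5) and the elementary bound $\|g\|_\infty^2\operatorname{Var}G\ge1/12$, we get
$$W(G)\le\frac1{4\|g\|_\infty^2}\le3\operatorname{Var}G.\tag{6}$$
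Suppose that $g\le b$ and that $g$ vanishes outside an interval of length $L<M/b$. An envelope equal to $b$ on that interval, with exponential tails, gives
$$W(G)\ge\frac{1-bL/M}{4b^2}.\tag{7}$$
In particular, the uniform distribution on $[0,1]$ has $W\ge\varepsilon/4$. Its convolution square has $W\le1/4$ by (6). Hence $c(\varepsilon)\le1/(2\varepsilon)$.

Huber's solution for the normal model is
$$W_\varepsilon(\Phi)=\frac1{M[2\Phi(\kappa)-1]},\qquad\text{where } M=2\Phi(\kappa)-1+\frac{2\Phi'(\kappa)}\kappa .$$
This is positive and continuous in $\varepsilon$, with limit $1$ at $\varepsilon=0$ and limit $\pi/2$ at $\varepsilon=1$.

**The Hardest Model of Given Variance:** We use standard facts about a potential well on the line. The operator $-4\,d^2/dx^2-B(1-x^2)_+$ has a simple, isolated lowest eigenvalue $-k^2<0$, with a positive even eigenfunction $u_B$. Both $k$ and $u_B\in L^2$ depend continuously on $B$. By Rayleigh's principle,
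$$I(h)+k^2\int h\ge B\int(1-x^2)_+h,\tag{8}$$
with equality only for multiples of $u_B^2$.

Let $h\ge g$, where $g$ is a probability density with variance $\sigma^2$. Translate so that $g$ has mean zero. Then $\int(1-x^2)_+h\ge\int(1-x^2)g=1-\sigma^2$, so
$$I(h)+k^2\int h+B\sigma^2\ge B.\tag{9}$$
Equality holds exactly when, up to translation, $h=u_B^2$ and $g$ is the density of $G_B$.

Put $M(B)=\int u_B^2>1$. The equality case of (9) gives $k^2M(B)<B$ and $I(u_B^2)<B$. Taking $h$ in (8) to be the centered normal density of variance $B^{-1/2}$ gives $k^2\ge B-2\sqrt B$. Hence $M(B)\to1$ as $B\to\infty$. Since $\sup u_B^2\ge1/2$, (5) gives $M(B)\ge1/B$. By continuity, some $B$ has $M(B)=M$. Fix such a $B$, and put
$$w=w(\varepsilon)=(1-\varepsilon)^2v(\varepsilon)=\frac{4B}{M(B-k^2M)^2}.$$

We shall need (9) for mixtures. Let $p_j$ be probability weights, let $g_j$ be densities with variances $\sigma_j^2$, and let $h_j\ge g_j$ with $\sum p_j\int h_j\le M$. Dilate each pair by $\lambda$, apply (9), and average:
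$$\lambda^{-2}\sum p_jI(h_j)+\lambda^2B\sum p_j\sigma_j^2\ge B-k^2M>0 .$$
Minimizing over $\lambda$ yields
$$\Big(\sum p_jI(h_j)\Big)\Big(\sum p_j\sigma_j^2\Big)\ge\frac1{Mw}.\tag{10}$$

With one term, (10) says that $W(G)\le w\operatorname{Var}G$. For $G_B$ the reverse inequality follows from equality in (9) and the arithmetic–geometric mean inequality.

Conversely, suppose $W(G)=w\operatorname{Var}G\in(0,\infty)$, and let $h$ be an optimal envelope. Dilate so that $I(h)=B\operatorname{Var}G$. Then equality holds in (9), so $G$ is an affine image of $G_B$.

In particular, if $M(B')=M$, then $G_{B'}$ is also extremal. Both distributions are symmetric with support $[-1,1]$, so $G_{B'}=G_B$, and (3) gives $B'=B$. Thus $M(B)$ is a continuous bijection of $(0,\infty)$ onto $(1,\infty)$, and $w$ is continuous in $\varepsilon$.

The uniform distribution and (6) show that $3\varepsilon\le w\le3$. Since $\gamma=W_\varepsilon(\Phi)/w$ and $\Phi$ is not extremal, we have proved (iv), apart from the limit at zero.

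The central limit theorem and upper semicontinuity give
$$\limsup_n W(G^{*n})/n\le W(\Phi)\operatorname{Var}G.\tag{11}$$
Taking $G=G_B$ proves that $c(\varepsilon)\le\gamma(\varepsilon)$. It also proves the last assertion of (iii).

**Small Contamination:** We shall contaminate only one summand, and show that the others reduce its information even when their own information is infinite. The tool is a finite-difference form of Stam's inequality.

**LEMMA 1:** *Let $X$ and $Y$ be independent, with $I(Y)<\infty$. Let $a>0$ and $0<\alpha<\pi/2$. Suppose that $X$ has a density $g$ with $\int\sqrt{g(x)g(x+b)}\,dx\ge\cos\alpha$ for all $|b|\le a$. Then*
$$\frac1{I(X+Y)}\ge\frac1{I(Y)}+\frac{\cot^2\alpha}{\big(2/a+\sqrt{I(Y)}\big)^2}.$$

*Proof.* Fix $\psi\in C_c^1$. Let $m(y)$ and $s(y)$ be the mean and standard deviation of $\psi(X+y)$. Both are bounded and continuous, and $m$ has a bounded derivative. Put $t=\tan\alpha$. We first show that
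$$|m(y)-m(z)|\le t\,[s(y)+s(z)]\qquad\text{if }|y-z|\le a.\tag{12}$$

This is the Hellinger bound of Nishiyama (2020), and it has the following short proof. Let $e_y=\sqrt{g(\cdot-y)}$, a unit vector in $L^2(\mathbb R)$. The vector $(\psi-m(y))e_y$ is orthogonal to $e_y$ and has norm $s(y)$. Therefore the right side of
$$[m(y)-m(z)]\langle e_y,e_z\rangle=\langle e_y,(\psi-m(z))e_z\rangle-\langle(\psi-m(y))e_y,e_z\rangle$$
has absolute value at most $[s(y)+s(z)]\sin\alpha$. This proves (12).

For arbitrary $y<z$, insert between $y$ and $z$ the points of the grid $x_0+a\mathbb Z$. Sum (12) over consecutive points, and average over $x_0\in[0,a)$. This gives
$$|m(y)-m(z)|\le t\,[s(y)+s(z)]+\frac{2t}a\int_y^zs .$$
Following McShane's extension formula, define
$$\tilde m(y)=\inf_z\Big\{m(z)+t\,s(z)+\frac{2t}a\Big|\int_y^zs\Big|\Big\}.$$
Then $|\tilde m-m|\le ts$. Also $\tilde m$ is bounded and Lipschitz, with $|\tilde m'|\le(2t/a)s$ almost everywhere.

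Let $\rho=-f_Y'/f_Y$, let $\|\cdot\|$ be the $L^2$ norm for the law of $Y$, and put
$$d=E\psi'(X+Y)=Em'(Y)=E(\rho m)(Y).$$
Then $|d|\le\sqrt{I(Y)}\,\|m\|$. Integration by parts also gives
$$|d|\le|E\tilde m'(Y)|+|E[\rho\,(m-\tilde m)](Y)|\le t\big(2/a+\sqrt{I(Y)}\big)\|s\|.$$
Hence $E\psi^2(X+Y)=\|m\|^2+\|s\|^2\ge Ad^2$, where $A$ is the right side in the lemma. So $E(2\psi'-\psi^2)(X+Y)\le 2d-Ad^2\le1/A$, and (4) completes the proof. ∎

We now prove the lower bound in (ii). Here and below, summands with $V_\varepsilon(G_i)=0$ may be discarded. Fix $0<\lambda<1$, put $v_i=\lambda V_\varepsilon(G_i)$, and suppose that $v_1$ is the largest. Choose $F_i\in P_\varepsilon(G_i)$ with $I(F_i)\le1/v_i$.

Since $f_i\ge(1-\varepsilon)g_i$, the angle between $\sqrt{f_i}$ and $\sqrt{g_i}$ in $L^2$ is at most $\beta$. Translation moves $\sqrt{f_i}$ along the unit sphere at speed $\sqrt{I(F_i)}/2$. By the triangle inequality for angles, $g_i$ satisfies the hypothesis of Lemma 1 with
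$$a=2\vartheta\sqrt{v_i},\qquad\alpha=\vartheta+2\beta .$$

Start with $F_1$, and convolve successively with $G_2,\dots,G_n$. The information never exceeds $1/v_1\le1/v_i$. By Lemma 1, convolving with $G_i$ therefore increases the reciprocal information by at least
$$v_i\,[\vartheta\cot(\vartheta+2\beta)/(1+\vartheta)]^2 .$$
The squared factor is less than 1, and
$$F_1*G_2*\cdots*G_n\in P_\varepsilon(G_1*\cdots*G_n).$$
Letting $\lambda\to1$ proves the bound, and $\vartheta=\varepsilon^{1/4}$ gives the rate. Since $c(\varepsilon)\le\gamma(\varepsilon)<1$, we also get $\gamma(0+)=1$. This completes (ii) and (iv).

**A Local Limit Theorem:** We use two published results.

(R) If independent variables have densities bounded by $1/\ell_i$, the maximum density of their sum is at most that of a sum of independent uniform variables on intervals of lengths $\ell_i$ [Rogozin (1987); see also Madiman, Melbourne and Xu (2017)].

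(BG) The characteristic function of a density $g$ satisfies $\int|\hat g|^{2m}\le2\pi(e/2m)^{1/2}\|g\|_\infty$ for integers $m\ge1$ [Bobkov and Götze (2024), Proposition 5.3].

The local limit bounds of Bobkov and Götze deteriorate when the summands have large $\|g_i\|_\infty^2\operatorname{Var}X_i$. To allow $\varepsilon\to1$, we need a statement free of this quantity. The use of sums of level sets in its proof goes back to Halász (1977).

**LEMMA 2:** *Consider a sequence of finite families of independent variables $X_i$, with the sequence index suppressed. Suppose that $X_i$ has density at most $1/\ell_i$ and lies in an interval of length $r$. Put $\ell^2=\sum\ell_i^2$, and assume that $\max\ell_i/\ell\to0$. Let $\sum X_i$ have density $g$, mean $\mu$ and variance $\sigma^2$, and let $\varphi$ be the $N(\mu,\sigma^2)$ density.*

(a) *If $r/\sigma\to0$, then $\ell\,\|g-\varphi\|_\infty\to0$.*

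(b) *If $\tau\ge0$ and $\tau r\to0$, then, uniformly in $x$,*
$$g(x)\le(1+o(1))\sqrt{6/\pi}\;\ell^{-1}\exp(\tau^2\sigma^2-\tau|x-\mu|).$$

*Proof.* (a) Rescale so that $\ell=1$. Then $\sigma^2\ge1/12$. Below, $C$ denotes absolute constants. With $X_i'$ an independent copy of $X_i$, put
$$q(\xi)=\sum_i(1-|\hat g_i(\xi)|^2)=\tfrac12\sum_iE\big|1-e^{\mathrm i\xi(X_i-X_i')}\big|^2,\qquad Q(t)=\{q\le t\}.$$
The function $\sqrt q$ is even and subadditive, and $|\hat g|\le e^{-q/2}$. Moreover,
$$q(\xi)\le\sigma^2\xi^2\ \text{ for all }\xi,\qquad q(\xi)\ge\sigma^2\xi^2/2\ \text{ for }|\xi|\le1/r.\tag{13}$$
Fix $t\ge1$ and an integer $K\ge1$. The estimates that follow hold sufficiently far along the sequence.

By (BG), $\int|\hat g_i|^p\le C/(\ell_i\sqrt p)$ for real $p\ge2$. Hölder's inequality with exponents $\ell_i^{-2}$ gives $\int|\hat g|^{1/2}\le C$. Therefore
$$\int_{Q(t)^c}|\hat g|\le Ce^{-t/4}.\tag{14}$$

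Taking $p=2/s$ shows that the set $\{1-|\hat g_i|^2\le s\}$ has measure at most $C\sqrt s/\ell_i$ when $0<s\le1/2$. At a point of $Q(t)$, the indices with $1-|\hat g_i|^2\le2t\ell_i^2$ carry at least half of the total weight $\sum\ell_i^2=1$. Integrating over $Q(t)$ gives
$$|Q(t)|\le2\sum_i\ell_i^2\,\big|\{1-|\hat g_i|^2\le2t\ell_i^2\}\big|\le C\sqrt t .\tag{15}$$
The same estimate holds with $4K^2t$ in place of $t$.

The number of summands tends to infinity, so $Q(t)$ is bounded by the Riemann–Lebesgue lemma. Choose a maximal subset $a_0<\dots<a_N$ of $Q(t)$ that contains $0$ and has all gaps greater than $1/r$. Each $\xi\in Q(t)$ lies within $1/r$ of some $a_m$, and $q(\xi-a_m)\le4t$. By (13), $|\xi-a_m|\le3\sqrt t/\sigma$. Thus, with $D=[-3\sqrt t/\sigma,\,3\sqrt t/\sigma]$,
$$|Q(t)\setminus D|\le6N\sqrt t/\sigma.\tag{16}$$

To bound $N$, consider the $KN$ numbers
$$ja_N+a_m+(K-1-j)a_0,\qquad0\le j<K,\quad1\le m\le N.$$
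In the lexicographic order of $(j,m)$ they increase with gaps greater than $1/r$. By subadditivity they lie in $Q(K^2t)$. The intervals of radius $K\sqrt t/\sigma$ about them are disjoint because $r/\sigma\to0$, and they lie in $Q(4K^2t)$ by (13). Hence (15) gives
$$2K^2N\sqrt t/\sigma\le CK\sqrt t .$$
So the right side of (16) is at most $C\sqrt t/K$.

On $D$, whose length is bounded, $\hat g-\hat\varphi\to0$ uniformly by Lindeberg's theorem. Also $\int_{D^c}|\hat\varphi|\le Ce^{-t/4}$. Combining these facts with (14) and (16),
$$\limsup\int|\hat g-\hat\varphi|\le C\sqrt t/K+Ce^{-t/4}.$$
Let $K\to\infty$ and then $t\to\infty$. Fourier inversion proves (a).

(b) Tilt the density of each $X_i$ by $e^{\pm\tau x}$, with a common sign, and renormalize. The tilted densities are at most $e^{\tau r}/\ell_i$. Their convolution is
$$g(x)e^{\pm\tau(x-\mu)}\Big/\prod_iEe^{\pm\tau(X_i-EX_i)}.$$
By (R), and by (a) applied to uniform variables, this is at most $(1+o(1))\sqrt{6/\pi}/\ell$. Once $\tau r\le1$, the denominator is at most $e^{\tau^2\sigma^2}$, since $e^y\le1+y+y^2$ for $|y|\le1$. Choosing the sign of $x-\mu$ proves (b). ∎

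**Localization:** We next express an arbitrary model as a mixture of compactly supported models. Let $X\sim G$, with $W(G)=L^2>0$ and optimal envelope $h$. Fix $R>0$, and put $r=RML$ and $\Lambda=1+4\pi^2/R^2$. For $j\in\mathbb Z$, let
$$\omega_j(x)=\cos[\pi(x/r-j/2)]\quad\text{if }|x/r-j/2|\le\tfrac12,$$
and let $\omega_j(x)=0$ otherwise. Then $\sum\omega_j^2=1$, and $\sum(\omega_j')^2=\pi^2/r^2$ almost everywhere. Expanding the derivative of $\omega_j\sqrt h$ gives the IMS localization formula from the theory of Schrödinger operators:
$$\sum_jI(h\omega_j^2)=I(h)+\frac{4\pi^2}{r^2}\int h\le\frac\Lambda{ML^2}.\tag{17}$$

Attach to $X$ a label $Z$ with $P(Z=j\mid X)=\omega_j^2(X)$, and put $p_j=P(Z=j)$. Given $Z=j$, where $p_j>0$, the variable $X$ lies in an interval of length $r$. Its conditional density is $g_j=g\omega_j^2/p_j$, which is at most $h_j=h\omega_j^2/p_j$. Also $\sum p_j\int h_j\le M$. By (10) and (17),
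$$E\operatorname{Var}(X\mid Z)\ge L^2/(\Lambda w).\tag{18}$$

By (5), (17) and Cauchy–Schwarz, $E\|g_Z\|_\infty\le\sqrt\Lambda/(2L)$. Define $\ell(Z)$ by $1/\ell(Z)=\|g_Z\|_\infty+1/(RL)$. Using Jensen's inequality for the last assertion, we obtain
$$g_Z\le1/\ell(Z),\qquad\ell(Z)\le RL,\qquad E\,\ell(Z)^2\ge L^2\big(\sqrt\Lambda/2+1/R\big)^{-2}.\tag{19}$$

**Many Small Summands:** Suppose that the first assertion of (iii) fails. Then there is a sequence of families for which the ratio $W(G_1*\cdots*G_n)/\sum W(G_i)$ stays below $\gamma(\varepsilon)$ by a fixed amount and, after rescaling,
$$L_i^2=W(G_i)>0,\qquad\sum L_i^2=1,\qquad\delta:=L_1^2=\max L_i^2\to0.$$
We may assume that $\varepsilon\to\varepsilon_*\in[0,1]$. Part (ii) excludes $\varepsilon_*=0$. Setting $\gamma(1)=\pi/6$, we obtain a contradiction by proving
$$\liminf W(G_1*\cdots*G_n)\ge\gamma(\varepsilon_*).\tag{20}$$

Fix $0<\zeta<1/2$. Take any $R$ so large that $1/\Lambda>1-\zeta$ and $(\sqrt\Lambda/2+1/R)^{-2}>4(1-\zeta)$. Localize $X_2,\dots,X_n$ independently, and write $Z=(Z_2,\dots,Z_n)$. Let $G_z$ be the law of $X_2+\dots+X_n$ given $Z=z$, and put
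$$\ell^2=\sum_{i\ge2}\ell_i(Z_i)^2,\qquad\sigma^2=\sum_{i\ge2}\operatorname{Var}(X_i\mid Z_i).$$
By (18) and (19),
$$E\ell^2\ge4(1-\zeta)(1-\delta),\qquad E\sigma^2\ge(1-\zeta)(1-\delta)/w.\tag{21}$$

Call $z$ *good* if $\ell\ge2(1-\zeta)$ and, in case $\varepsilon_*<1$, also $\sigma^2\ge(1-\zeta)E\sigma^2$. The terms of $\ell^2$ are at most $R^2L_i^2$. Those of $\sigma^2$ are at most $R^2M^2L_i^2$, and $M$ is bounded when $\varepsilon_*<1$. Since $\sum L_i^4\le\delta$ and $w\le3$, Hoeffding's inequality shows that eventually
$$P(Z\text{ is not good})\le2e^{-c'/\delta}=o(\delta),$$
where $c'>0$ is fixed along the sequence.

The full convolution is a mixture of the laws $G_1*G_z$, and $W(G_1*G_z)\ge\max\{W(G_z),\delta\}$. Convexity therefore gives
$$\frac1{W(G_1*\cdots*G_n)}\le\sup_{z\text{ good}}\frac1{W(G_z)}+o(1).\tag{22}$$

Take any sequence of good labels. Lemma 2 applies to $G_z$ with $r=RM\sqrt\delta$, because $\max\ell_i\le R\sqrt\delta$ and $\ell\ge1$. We also have $1/\sqrt{12}\le\sigma\le RM$. Passing to a subsequence, we may assume that $\sigma/M$ converges.

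*Case 1: the limit is positive.* Then $r/\sigma\to0$. By Lemma 2(b) with $\tau=2/\sigma$, the density $g$ of $G_z$ is at most $Ce^{-2|x-\mu|/\sigma}$. The same is true of $\varphi$. Taking the geometric mean of this bound and the bound in Lemma 2(a), we get
$$g(x)\le\varphi(x)+b\,e^{-|x-\mu|/\sigma},\qquad\text{where } b\to0.$$

The last term has mass $2b\sigma=o(M)$ and information $2b/\sigma=o(1/M)$. Add to it Huber's envelope of $\varphi$ with mass $M-2b\sigma$, which eventually exceeds 1 because $\varepsilon_*>0$. The result is an envelope of $G_z$. Since $W_\varepsilon(\Phi)$ extends continuously to $\varepsilon=1$,
$$\frac1{W(G_z)}\le\frac{1+o(1)}{\sigma^2W_\varepsilon(\Phi)}+o(1).\tag{23}$$

*Case 2: the limit is zero.* Then $M\to\infty$, so $\varepsilon_*=1$. Put $b=(1+\zeta)\sqrt{6/\pi}/\ell$ and $\tau=2b/M$. Both $\tau r$ and $\tau\sigma$ tend to zero. By Lemma 2(b), eventually $g(x)\le be^{-\tau|x-\mu|}$. This function has mass $M$ and information $4b^2/M$, so
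$$W(G_z)\ge\frac1{4b^2}\ge\frac\pi6\Big(\frac{1-\zeta}{1+\zeta}\Big)^2.\tag{24}$$

If $\varepsilon_*=1$, then $\sigma\to\infty$ in Case 1, and (23) gives $W(G_z)\to\infty$. Thus (20) follows from (22) and (24) on letting $\zeta\to0$.

If $\varepsilon_*<1$, only Case 1 occurs, and (22) and (23) give
$$\frac1{W(G_1*\cdots*G_n)}\le\frac{1+o(1)}{(1-\zeta)\,W_\varepsilon(\Phi)\,E\sigma^2}+o(1).\tag{25}$$
Now (20) follows from (21) on letting $\zeta\to0$. This proves (iii).

**The Absolute Constant:** By (iv), $\eta=\frac12\inf\gamma$ is positive. Take the corresponding $\delta$ from (iii). If $\max V_\varepsilon(G_i)\le\delta\sum V_\varepsilon(G_i)$, then (2) holds with $c=\eta$. Otherwise it holds with $c=\delta$, since its left side is at least $\max V_\varepsilon(G_i)$. This proves (i), with $c_0=\min\{\eta,\delta\}$. ∎

**The Central Limit Theorem:** Since $W(G^{*n})$ is nondecreasing in $n$, we may replace $G$ by $G^{*m}$ and assume that $W(G)>0$. The upper bound is (11).

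For the lower bound, apply (25) to $n$ copies of $G$ scaled by $(nW(G))^{-1/2}$. In the original units the localization length is $RM\sqrt{W(G)}$, which does not depend on $n$. Thus, for every sufficiently large $R$,
$$\liminf_nW(G^{*n})/n\ge(1-\zeta)\,W(\Phi)\,E\operatorname{Var}(X\mid Z).$$
The label $Z=0$ alone contributes at least
$$\tfrac12\iint(x-y)^2\,\omega_0^2(x)\,\omega_0^2(y)\,dG(x)\,dG(y)$$
to the expectation. By monotone convergence, this tends to $\operatorname{Var}G$ as $R\to\infty$. Letting $\zeta\to0$ proves the Corollary. ∎

## References

[S] The report that prompted this paper, on the form of the least informative distribution in the $\varepsilon$-contamination neighborhood of a general model density. (The copy available to me lacks its title page.)

Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 465–473.

Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199, 100–106.

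Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2014). Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159, 1–59.

Bobkov, S. G. and Götze, F. (2024). Berry–Esseen bounds in local limit theorems. arXiv:2407.20744.

Collins, J. R. and Wiens, D. P. (1985). Minimax variance M-estimators in $\varepsilon$-contamination models. *Ann. Statist.* 13, 1078–1096.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 197–211.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Huber, P. J. (1981). *Robust Statistics.* Wiley.

Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129, 391–409.

Madiman, M., Melbourne, J. and Xu, P. (2017). Rogozin's convolution inequality for locally compact groups. arXiv:1705.00642.

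Nishiyama, T. (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

Rogozin, B. A. (1987). An estimate for the maximum of the convolution of bounded densities. *Theory Probab. Appl.* 32, 48–56.

Shevlyakov, G. L. and Vilchevski, N. O. (2002). *Robustness in Data Analysis: Criteria and Methods.* VSP.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.
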